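\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Rx}{R_{\max}}
\newcommand{\Ci}{C_{A,\mathrm{inv}}}
\newcommand{\Cz}{C_{\bar\Delta}^{(0)}}
\newcommand{\Co}{C_{\bar\Delta}^{(1)}}
\newcommand{\LL}[1]{\|#1\|_{L^2}}

\title{\bf Average-Reward Federated TD Learning with Polyak--Ruppert Averaging:\\ A Short Proof by a Backward Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
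Federated temporal-difference learning lets agents in different environments pool their samples to evaluate a policy. Naskar, Thoppe, Koochakzadeh, and Gupta recently analyzed an average-reward version whose stepsizes use no knowledge of the model. With $N$ agents and $T$ iterations, they bound its mean-squared error by $O(T^{-2}+(NT)^{-1})$ plus a heterogeneity gap. We give a short, self-contained proof of their theorem, for every stepsize exponent in $(0,1)$, every $T\ge 1$, and with their explicit constants. The proof makes no estimate of the unaveraged iterates. It writes the averaged error as an exact sum whose weights depend only on future samples, and it bounds these weights by one backward induction. As a by-product, constants that were exponential in the inverse of the stability margin become polynomial in it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Federated Reinforcement Learning (FRL), several devices interact with their own environments and a server combines their updates. One hopes that $N$ devices learn $N$ times faster than one, even when the environments are not quite the same. For discounted policy evaluation by Temporal-Difference (TD) learning, \cite{wang} established such a speedup, up to an error caused by heterogeneity. For the average-reward criterion, single-agent TD learning was analyzed asymptotically in \cite{tvr} and in finite time in \cite{zhang}. The optimal rates in \cite{wang,zhang} call for stepsizes tuned to the unknown dynamics.

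Naskar et al.~\cite{source} removed this tuning in the average-reward setting by using two timescales and Polyak--Ruppert averaging \cite{pj}. Most of their proof concerns the unaveraged iterate. They bound an iterate-dependent noise, derive a drift inequality that contracts after a burn-in time, solve the resulting recursion, and control the growth during the burn-in. They then pass to the average through summation by parts and several series estimates. The sequel \cite{sequel} treats Markovian samples, for stepsize exponents above $1/2$ and with extra logarithmic factors.

The standard analyses of averaged linear stochastic approximation also go through the unaveraged iterate. This is so whether they sum by parts \cite{samsonov}, expand the squared average into covariances \cite{ls}, or use weights built from the mean matrix \cite{pj,butyrin}. It is natural to ask whether this stage is needed for the theorem of \cite{source}.

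In this work, we show that it is not. Our proof rests on two observations. First, if the averaging weights are built \emph{backward in time from the sampled matrices}, then the only TD noise left is the noise at the solution, and its contributions are orthogonal. Second, the linear part of an average-reward TD step is \emph{nonexpansive in mean square for every stepsize in $[0,1]$}, so the early steps cause no exponential growth. A single induction on the weights then yields the rate. These ingredients have precedents, which we describe in Section~\ref{sec:result}. Our contribution is to combine them into a direct proof of the whole theorem. The proof does not rely on any cited result.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:result} recalls the algorithm and states the theorem. Section~\ref{sec:proof} deduces the theorem from three lemmas, which are proved in Section~\ref{sec:technical}. Section~\ref{sec:conclusions} concludes.

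\section{Setup and Problem Formulation}
\label{sec:setup}

We use the model and notation of \cite{source}. Agent $i\in[N]:=\{1,\dots,N\}$ has a Markov decision process $(\cS,\cA,\cR_i,\cP_i)$ with finite state and action spaces. A fixed policy $\mu$ induces the reward vector and transition matrix
\[
\cR_i^\mu(s)=\sum_a\mu(a|s)\cR_i(s,a),\qquad \cP_i^\mu(s,s')=\sum_a\mu(a|s)\cP_i(s'|s,a).
\]
The agents share a feature matrix $\Phi\in\bR^{|\cS|\times d}$ with rows $\phi(s)^\top$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\LL{Y}:=(\bE\|Y\|^2)^{1/2}$. The assumptions are those of \cite{source}.

\begin{itemize}
\item[$\cA_1$] \textbf{Ergodicity}: Each $\cP_i^\mu$ is irreducible and aperiodic.
\item[$\cA_2$] \textbf{Heterogeneity bound}: There are $\epsilon_p\in[0,1)$ and $\epsilon_r>0$ such that, for all $i,j,s,a$ and all $s'\ne s$,
\[
|\cR_i(s,a)-\cR_j(s,a)|\le\epsilon_r,\qquad |\cP_i(s'|s,a)-\cP_j(s'|s,a)|\le\epsilon_p\,\cP_i(s'|s,a).
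\]
\item[$\cA_3$] \textbf{Bounded rewards}: $|\cR_i(s,a)|\le\Rx$ for all $i,s,a$.
\item[$\cA_4$] \textbf{Features}: $\Phi$ has rank $d$, $\|\Phi\|\le1$, and the all-ones vector $\ones$ is not in the range of $\Phi$.
\end{itemize}
In particular, $\|\phi(s)\|\le1$. Let $d_i^\mu>0$ be the stationary distribution of $\cP_i^\mu$, let $D_i^\mu:=\mathrm{diag}(d_i^\mu)$, and put
\[
A_i:=\Phi^\top D_i^\mu(I-\cP_i^\mu)\Phi,\quad b_i:=\Phi^\top D_i^\mu\cR_i^\mu,\quad v_i:=\Phi^\top D_i^\mu\ones,\quad r_i^*:=(d_i^\mu)^\top\cR_i^\mu .
\]
Their averages over $i$ are denoted by $A$, $b$, $v$, and $r^*$.

If $s\sim d_i^\mu$ and $\hat s\sim\cP_i^\mu(s,\cdot)$, then $s$ and $\hat s$ have the same law. For $V=\Phi x$, this gives the Dirichlet-form identity
\begin{equation}
\label{e:dirichlet}
x^\top(A_i+A_i^\top)x=2\,\bE\big[V(s)(V(s)-V(\hat s))\big]=\bE\big(V(s)-V(\hat s)\big)^2 .
\end{equation}
The right side is at most $2\|V\|^2\le2\|x\|^2$. By $\cA_1$, it vanishes only if $V$ is constant, which by $\cA_4$ forces $x=0$. Hence $A_i$ and $A$ are invertible, and we may fix any $\lambda$ with
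\begin{equation}
\label{e:lambda}
0<\lambda<\lambda_{\min}(A+A^\top)\le2 .
\end{equation}
Agent $i$ wants to estimate its average reward $r_i^*$ and its TD solution $\theta_i^*:=A_i^{-1}(b_i-v_ir_i^*)$. The federated solution is $\theta^*:=A^{-1}(b-vr^*)$.

\section{Algorithm and Main Result}
\label{sec:result}

The algorithm AvgFedTD(0) of \cite{source} runs as follows. At time $t\ge0$, agent $i$ draws $s_t^i\sim d_i^\mu$, $a_t^i\sim\mu(\cdot|s_t^i)$, and $\hat s_t^i\sim\cP_i(\cdot|s_t^i,a_t^i)$. These triples are independent across agents and times. The initial pair $(\theta_0,r_0)$ is deterministic or, more generally, square integrable and independent of the samples. Starting from $\bar\theta_0=\theta_0$ and $r_0^i=r_0$, the updates are
\begin{equation}
\label{e:alg}
\begin{aligned}
\theta_{t+1}&=\theta_t+\frac{\beta_t}{N}\sum_{i}\phi(s_t^i)\Big[\cR_i(s_t^i,a_t^i)-r_t+\big(\phi(\hat s_t^i)-\phi(s_t^i)\big)^\top\theta_t\Big],\\
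r_{t+1}^i&=r_t^i+\frac{\cR_i(s_t^i,a_t^i)-r_t^i}{t+1},\qquad r_{t+1}=\frac1N\sum_i r_{t+1}^i,\qquad
\bar\theta_{t+1}=\bar\theta_t+\frac{\theta_t-\bar\theta_t}{t+1}.
\end{aligned}
\end{equation}
We denote the errors by $\rho_t:=r_t-r^*$, $\Delta_t:=\theta_t-\theta^*$, and $\bar\Delta_t:=\bar\theta_t-\theta^*$. For $\beta\in(0,1)$, our argument introduces two constants:
\begin{equation}
\label{e:K}
m:=\Big\lceil\max\big\{2^{1/\beta},\ (8\beta/\lambda)^{1/(1-\beta)}\big\}\Big\rceil,\qquad K:=m+\frac{8m^\beta}{\lambda}.
\end{equation}
Apart from its last sentence, the following statement is \cite[Theorem~III.1]{source}.

\begin{theorem}
\label{thm:main}
Assume $\cA_1$--$\cA_4$, and run \eqref{e:alg} with $\beta_t=(t+1)^{-\beta}$, where $\beta\in(0,1)$. With the constants of Table~\ref{tab}, all $i\in[N]$ and $T\ge1$ satisfy
\begin{align}
\bE|r_T-r_i^*|^2&\le\frac{\Rx^2}{NT}+H_r,\label{e:main.r}\\
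\bE\|\bar\theta_T-\theta_i^*\|^2&\le\frac{2\Cz}{T^2}+\frac{2\Co}{NT}+2H_\theta.\label{e:main.theta}
\end{align}
Moreover, both $\Cz$ and $\Co$ can be replaced by $K^2U_1$, which is no larger than either.
\end{theorem}

\begin{table}[t]
\centering
\caption{The constants of \cite{source}, with its numerical entries substituted. The lower block is used only to check that our bound implies the original one.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
\textbf{Constant}&\textbf{Definition}\\ \hline
$C_d,\ \eta$ & $C_d=\big(\frac{1+\epsilon_p}{1-\epsilon_p}\big)^{|\cS|}-1,\qquad \eta=\min\{2,C_d\}$\\
$\Ci$ & $\max\{\|A^{-1}\|,\ \max_i\|A_i^{-1}\|\}$\\
$C_A,\ C_b$ & $C_A=2\eta+2\epsilon_p,\qquad C_b=2\epsilon_r+3\Rx\eta$\\
$H_r,\ H_\theta$ & $H_r=(\epsilon_r+\Rx\eta)^2,\qquad H_\theta=(\Ci C_b+\Ci^2C_A\Rx)^2$\\
$C_M,\ U_1$ & $C_M=96(\Rx^2+\|\theta^*\|^2),\qquad U_1=66\,\bE\|\Delta_0\|^2+14\,\bE\rho_0^2+C_M$\\ \hline
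$t_*$ & $\max\big\{1,\ \lceil(208/\lambda)^{1/\beta}\rceil,\ \lceil(8\beta/\lambda)^{1/(1-\beta)}\rceil\big\}$\\
$C_\Delta^{(2)},\ C_\Delta^{(1)}$ & $C_\Delta^{(2)}=C_M+(13+36/\lambda)\Rx^2,\qquad C_\Delta^{(1)}=8C_\Delta^{(2)}/\lambda$\\
$C_\Delta^{(0)}$ & $53^{t_*-1}\big(U_1+C_\Delta^{(2)}/52\big)\exp\big(\frac{\lambda}{4(1-\beta)}(t_*+1)^{1-\beta}\big)$\\
$K_Z$ & $C_M+12\max\{\bE\rho_0^2,\Rx^2\}+48\max\{\bE\|\Delta_0\|^2,\ C_\Delta^{(0)}+C_\Delta^{(1)}\}$\\
$Q$ & $(1+2\beta)\big(\frac{8(1+\beta)}{e\lambda}\big)^{(1+\beta)/(1-\beta)}$\\
$\Cz$ & $3\Ci^2\big[2\big(\LL{\Delta_0}+Q\,(C_\Delta^{(0)})^{1/2}\big)^2+\bE\rho_0^2\big]$\\
$\Co$ & $3\Ci^2\big(18C_\Delta^{(1)}+2\Rx^2+K_Z\big)$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
Both $\Cz$ and $\Co$ are at least $53^{t_*-1}U_1$, whereas $K^2\le t_*^4$; see Section~\ref{sec:proof}. For fixed $\beta$, \eqref{e:K} gives $K=O(\lambda^{-1/(1-\beta)})$. The dependence on $1/\lambda$ thus drops from at least exponential to polynomial.
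\end{remark}

\begin{remark}
The proof draws on the following earlier ideas. Writing the average as a sum with bounded weights is due to Polyak and Juditsky \cite{pj}, whose weights are deterministic. Expansions in products of sampled matrices are classical; see, e.g., \cite{bm,ls,samsonov}. The closest use of our random weights that we know of is \cite[Section~4.3]{butyrin}, for a scalar example whose coefficients are independent of its noise. That paper also obtains orthogonality by integrating out one observation. Identity \eqref{e:dirichlet} is well known in TD learning \cite{ollivier,liu}, and mean-square stability with model-free stepsizes is known for discounted TD \cite{patil,samsonov}. Finally, Lemma~\ref{lem:gap} is the perturbation lemma of \cite{source}, which adapts \cite{wang} and quotes a bound of O'Cinneide \cite{oc}. We reprove the lemma, including that bound, starting from the standard balance of stationary flows across a cut.
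\end{remark}

\section{Proof of Main Result}
\label{sec:proof}

We first unroll the two running averages in \eqref{e:alg}. For $t\ge1$, we have $t\bar\Delta_t=\sum_{k<t}\Delta_k$, while $r_t$ is the mean of $Nt$ independent rewards, each of variance at most $\Rx^2$. Therefore
\begin{equation}
\label{e:rho}
\bE\rho_t=0\quad\text{and}\quad\bE\rho_t^2\le\frac{\Rx^2}{Nt},\qquad t\ge1.
\end{equation}
Next, let $X_t$ collect the samples of all agents at time $t$, and define the following functions of $X_t$:
\begin{gather*}
\hat A_t:=\frac1N\sum_i\phi(s_t^i)\big(\phi(s_t^i)-\phi(\hat s_t^i)\big)^\top,\qquad \hat v_t:=\frac1N\sum_i\phi(s_t^i),\\
\xi_t:=\frac1N\sum_i\phi(s_t^i)\Big[\cR_i(s_t^i,a_t^i)-r^*+\big(\phi(\hat s_t^i)-\phi(s_t^i)\big)^\top\theta^*\Big].
\end{gather*}
The first line of \eqref{e:alg} becomes
\begin{equation}
\label{e:forward}
\Delta_{t+1}=(I-\beta_t\hat A_t)\Delta_t+\beta_t(\xi_t-\hat v_t\rho_t).
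\end{equation}
Here $\bE\hat A_t=A$, $\|\hat A_t\|\le2$, and $\|\hat v_t\|\le1$. The vector $\xi_t$ has mean $b-vr^*-A\theta^*=0$, so its second moment is its variance. As it is the average of $N$ independent vectors of norm at most $2\Rx+2\|\theta^*\|$,
\begin{equation}
\label{e:xi}
\bE\xi_t=0\quad\text{and}\quad\LL{\xi_t}\le\frac{2\Rx+2\|\theta^*\|}{\sqrt N}.
\end{equation}

The first lemma accounts for the heterogeneity gaps. All three lemmas are proved in Section~\ref{sec:technical}.

\begin{lemma}
\label{lem:gap}
Every $i\in[N]$ satisfies $|r^*-r_i^*|^2\le H_r$ and $\|\theta^*-\theta_i^*\|^2\le H_\theta$.
\end{lemma}

Now fix $T\ge1$ and define random matrices backward in time by
\begin{equation}
\label{e:backward}
\Gamma_t:=0\quad(t\ge T),\qquad \Gamma_t:=I+\Gamma_{t+1}(I-\beta_t\hat A_t)\quad(0\le t<T).
\end{equation}
Thus $\Gamma_tx$ is the total effect on $\Delta_t+\dots+\Delta_{T-1}$ of adding $x$ to $\Delta_t$. Note that $\Gamma_t$ depends only on $X_t,X_{t+1},\dots$. Let $g_t:=\sup\LL{\Gamma_tx}$, the supremum being over deterministic unit vectors $x$. Conditioning on $Y$ shows that
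\begin{equation}
\label{e:indep}
\LL{\Gamma_tY}\le g_t\LL{Y}\qquad\text{whenever $Y$ is independent of $\Gamma_t$.}
\end{equation}
The second lemma bounds these weights, and the third turns that bound into the rate.

\begin{lemma}
\label{lem:weights}
We have $g_0\le K$, and $\beta_tg_{t+1}\le K$ for all $t\ge0$.
\end{lemma}

\begin{lemma}
\label{lem:average}
For every $T\ge1$,
\[
\LL{\bar\Delta_T}\le K\left(\frac{\LL{\Delta_0}+\LL{\rho_0}}{T}+\frac{4\Rx+2\|\theta^*\|}{\sqrt{NT}}\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\bE\rho_T=0$, the left side of \eqref{e:main.r} equals $\bE\rho_T^2+|r^*-r_i^*|^2$. So \eqref{e:main.r} follows from \eqref{e:rho} and Lemma~\ref{lem:gap}.

Squaring Lemma~\ref{lem:average} and using $(y_1+\dots+y_4)^2\le4(y_1^2+\dots+y_4^2)$ gives
\[
\bE\|\bar\Delta_T\|^2\le K^2\left(\frac{4\bE\|\Delta_0\|^2+4\bE\rho_0^2}{T^2}+\frac{64\Rx^2+16\|\theta^*\|^2}{NT}\right)\le K^2U_1\left(\frac1{T^2}+\frac1{NT}\right).
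\]
By Lemma~\ref{lem:gap}, $\|\bar\theta_T-\theta_i^*\|^2\le2\|\bar\Delta_T\|^2+2H_\theta$. This proves \eqref{e:main.theta} with $K^2U_1$ in place of both constants.

It remains to compare with Table~\ref{tab}. Since $\lambda<2$ by \eqref{e:lambda}, we have $m\le t_*$ and $1+8/\lambda\le208/\lambda\le t_*$. Hence $K\le m(1+8/\lambda)\le t_*^2$. As $t_*\le2^{t_*-1}$, it follows that
\[
K^2U_1\le t_*^4U_1\le53^{t_*-1}U_1\le C_\Delta^{(0)}.
\]
Finally, $\Ci\ge1/\|A\|\ge1/2$, and $Q\ge1$ because $e\lambda<8$. So $\Cz\ge\frac32C_\Delta^{(0)}$ and $\Co\ge36\,C_\Delta^{(0)}$.
\end{proof}

\section{Proofs of Technical Results}
\label{sec:technical}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix $i$ and $j$, and label the states $1,\dots,n$ so that $f(s):=d_j^\mu(s)/d_i^\mu(s)$ is nonincreasing. For $k<n$, stationarity balances the flows across the cut between $k$ and $k+1$:
\[
F_i:=\sum_{s\le k<s'}d_i^\mu(s)\cP_i^\mu(s,s')=\sum_{s'\le k<s}d_i^\mu(s)\cP_i^\mu(s,s'),
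\]
and $F_i>0$ by irreducibility. The same holds for $F_j$. By $\cA_2$, $|\cP_j^\mu-\cP_i^\mu|\le\epsilon_p\cP_i^\mu$ entrywise off the diagonal. Bounding $F_j$ from below in the first form and from above in the second, we get
\[
(1-\epsilon_p)f(k)F_i\le F_j\le(1+\epsilon_p)f(k+1)F_i .
\]
Cancelling $F_i$ and chaining over $k$ yields $f(1)\le(1+C_d)f(n)$. Since $f(n)\le1\le f(1)$, every state satisfies $|f(s)-1|\le f(1)-f(n)\le C_d$. Thus $\|d_j^\mu-d_i^\mu\|_1\le\eta$. It follows that $|r_j^*-r_i^*|\le\epsilon_r+\Rx\eta$, and averaging over $j$ proves the first claim.

For the second claim, let $V:=\Phi\theta_i^*$ and consider the Bellman residuals $h_j(r):=\cR_j^\mu-r\ones+(\cP_j^\mu-I)V$. The vector $\Phi^\top D_j^\mu h_j(r)$ equals $b_j-v_jr-A_j\theta_i^*$, which vanishes for $(j,r)=(i,r_i^*)$. Therefore
\begin{equation}
\label{e:residual}
A(\theta^*-\theta_i^*)=\frac1N\sum_j\Phi^\top\Big[D_j^\mu\big(h_j(r^*)-h_i(r_i^*)\big)+(D_j^\mu-D_i^\mu)h_i(r_i^*)\Big].
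\end{equation}
We have $\|V\|_\infty\le\|\theta_i^*\|$, and the $s$-th entry of $(\cP_j^\mu-I)V$ is $\sum_{s'\ne s}\cP_j^\mu(s,s')(V(s')-V(s))$. Together with $\cA_2$, $\cA_3$, and the first claim, this gives
\[
\|h_j(r^*)-h_i(r_i^*)\|_\infty\le2\epsilon_r+\Rx\eta+2\epsilon_p\|\theta_i^*\|,\qquad \|h_i(r_i^*)\|_\infty\le2\Rx+2\|\theta_i^*\|.
\]
Since $\|\Phi^\top y\|\le\|y\|_1$, \eqref{e:residual} now yields $\|\theta^*-\theta_i^*\|\le\Ci(C_b+C_A\|\theta_i^*\|)$. Lastly, the norm of $A_i\theta_i^*=\bE[\phi(s_0^i)(\cR_i(s_0^i,a_0^i)-r_i^*)]$ is at most the standard deviation of the reward. Hence $\|\theta_i^*\|\le\Ci\Rx$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Fix $x\in\bR^d$ and let $V=\Phi x$. Convexity, $\|\phi(s)\|\le1$, and \eqref{e:dirichlet} give
\[
\bE\|\hat A_tx\|^2\le\frac1N\sum_i\bE\big(V(s_t^i)-V(\hat s_t^i)\big)^2=x^\top(A+A^\top)x .
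\]
Expanding the square and using $\beta_t\le1$, we obtain
\[
\bE\|(I-\beta_t\hat A_t)x\|^2\le\|x\|^2-\beta_t(1-\beta_t)\,x^\top(A+A^\top)x\le\big[1-\lambda\beta_t(1-\beta_t)\big]\|x\|^2 .
\]
The bracket is always at most $1$. For $t\ge m$, we have $\beta_t\le1/2$, so it is at most $1-\lambda\beta_t/2\le(1-\lambda\beta_t/4)^2$. As $\hat A_t$ is independent of $\Gamma_{t+1}$, \eqref{e:backward} and \eqref{e:indep} imply
\begin{equation}
\label{e:g}
g_t\le1+g_{t+1}\quad(t\ge0),\qquad g_t\le1+\Big(1-\frac{\lambda\beta_t}{4}\Big)g_{t+1}\quad(t\ge m).
\end{equation}

We show by backward induction that $g_t\le8t^\beta/\lambda$ for all $t\ge m$. This is trivial for $t\ge T$, where $g_t=0$. If it holds at $t+1$ and $t\ge m$, then
\[
g_t\overset{(a)}{\le}\frac8\lambda(t+1)^\beta-1\overset{(b)}{\le}\frac8\lambda t^\beta+\frac{8\beta}{\lambda}t^{\beta-1}-1\overset{(c)}{\le}\frac8\lambda t^\beta .
\]
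Step (a) uses \eqref{e:g} and $\beta_t(t+1)^\beta=1$, step (b) is concavity, and step (c) holds because $t^{1-\beta}\ge m^{1-\beta}\ge8\beta/\lambda$.

For $t\le m$, the first inequality in \eqref{e:g} now gives $g_t\le m+g_m\le K$. Since also $8/\lambda\le K$, we conclude that $g_0\le K$ and that $g_t\le Kt^\beta$ for every $t\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Multiplying \eqref{e:forward} by $\Gamma_{t+1}$ and using \eqref{e:backward} gives, for $0\le t<T$,
\[
\Delta_t=\Gamma_t\Delta_t-\Gamma_{t+1}\Delta_{t+1}+\beta_t\Gamma_{t+1}(\xi_t-\hat v_t\rho_t).
\]
Summing over $t$ and recalling that $\Gamma_T=0$, we reach the exact identity
\begin{equation}
\label{e:identity}
T\bar\Delta_T=\Gamma_0\Delta_0+\sum_{t<T}\beta_t\Gamma_{t+1}\xi_t-\sum_{t<T}\beta_t\Gamma_{t+1}\hat v_t\rho_t .
\end{equation}
Each matrix $\Gamma_k$ here acts on a vector determined by $(\theta_0,r_0)$ and the samples before time $k$. So \eqref{e:indep} and Lemma~\ref{lem:weights} apply to every term. In particular, $\LL{\Gamma_0\Delta_0}\le K\LL{\Delta_0}$.

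The terms of the first sum are orthogonal. Indeed, for $k<t$, the vector $\Gamma_{k+1}^\top\Gamma_{t+1}\xi_t$ depends only on $X_{k+1},X_{k+2},\dots$, while $\xi_k$ is a centered function of $X_k$. Hence $\bE[\xi_k^\top\Gamma_{k+1}^\top\Gamma_{t+1}\xi_t]=0$. By \eqref{e:xi},
\[
\Big\|\sum_{t<T}\beta_t\Gamma_{t+1}\xi_t\Big\|_{L^2}\le K\Big(\sum_{t<T}\bE\|\xi_t\|^2\Big)^{1/2}\le K\big(2\Rx+2\|\theta^*\|\big)\sqrt{T/N}.
\]
For the second sum, the triangle inequality suffices. By \eqref{e:rho}, $\|\hat v_t\|\le1$, and $\sum_{1\le t<T}t^{-1/2}\le2\sqrt T$,
\[
\Big\|\sum_{t<T}\beta_t\Gamma_{t+1}\hat v_t\rho_t\Big\|_{L^2}\le K\sum_{t<T}\LL{\rho_t}\le K\Big(\LL{\rho_0}+2\Rx\sqrt{T/N}\Big).
\]
Adding the three bounds and dividing by $T$ proves the lemma.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We reproved the finite-time guarantee of \cite{source} for AvgFedTD(0), under the same assumptions and with smaller constants. The rate follows from the identity \eqref{e:identity} and one backward induction, without any bound on the unaveraged iterates. The argument uses the independence of the samples across time, both in applying \eqref{e:indep} and in the orthogonality step. Whether it can be adapted to the Markovian setting of \cite{sequel} is left open here.

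\end{document}
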